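# Nonmyopic Gaussian Process Optimization with Macro-Actions Is PSPACE-Complete: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close an efficient planner can come to the Bayes-optimal policy for nonmyopic *Gaussian process optimization* (GPO) with macro-actions. With $T$ observations, $n$ locations and signal variance $\sigma_y^2$, planning with the most likely observations takes polynomial time and loses at most $\theta=\sigma_yT\sqrt{2\log n}$. We prove that this elementary guarantee is the best possible, including its constant. For every $\epsilon\in(0,1/2)$, it is PSPACE-complete to decide whether the Bayes-optimal value is at least $(1-\epsilon)\theta$ or at most $\epsilon\theta$. This holds for a zero-mean squared exponential field on a planar grid, with a fixed, sufficiently large length-scale, any fixed noise level, nearest-neighbor motion and two macro-actions per location. Hence, unless the polynomial hierarchy collapses, neither an NP oracle nor a polynomial-size policy with unlimited training achieves loss $(1-\epsilon)\theta$. For every squared exponential or Matérn kernel, the same gap is NP-hard and a constant gap is PSPACE-complete.

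## I. Introduction

A nonmyopic *Bayesian optimization* (BO) policy chooses each input with the remaining budget in mind. The best such policy solves a system of Bellman equations over *Gaussian process* (GP) posteriors, and many algorithms approximate its solution [2]–[6]. They shorten the lookahead, restrict the later decisions, or take time exponential in the horizon. Recent theory addresses the regret of one-step lookahead [7].

Kharkovskii, Ling and Low [1] lengthen the lookahead with *macro-actions*, which are fixed sequences of $\kappa$ moves of a sensing agent. For a horizon of $H$ macro-actions, they analyze two planners:

(a) The first samples future outputs. It is $\epsilon$-Bayes-optimal, but its search tree is exponential in $H$.

(b) The second assumes the most likely outputs, as in [3]. Its error is $\mathcal O(\kappa^{H+1/2})$ for fixed $H$ and cannot be tuned to be small.

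Their aim is a planner that scales to a long lookahead and keeps a performance guarantee. This raises the following question: *What is the smallest loss, relative to the Bayes-optimal macro-action policy, that can be guaranteed in time polynomial in the lookahead?*

Known hardness results do not answer it. PSPACE-hardness holds for partially observable Markov decision processes [8], [9], stochastic satisfiability [10], and path planning with randomly blocked edges [11], [12]. Those reductions design the random environment freely. So does the lower bound for active search in [14]. For Gaussian models, nonadaptive maximum entropy sampling is NP-hard when the covariance matrix is part of the input [13]. We know of no earlier hardness of approximation result for Bayes-optimal planning under a fixed stationary GP prior.

There are two obstacles to proving one. First, chance has no authority in this problem. An output never changes which macro-actions are available or what the posterior covariance will be. An agent that dislikes a random outcome can ignore it and forgo a little reward. Second, the environment cannot be programmed. It is a fixed smooth field in the plane, and the reward is just the measured value.

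This paper overcomes both obstacles and finds the exact threshold (Section III). We show that the squared exponential kernel contains a conjunction gate: several groups of measurements jointly reveal a distant value, and the value stays hidden if any one group is missing. We use these gates to make the agent's future *information* depend on its success in interactive proofs whose challenges are its own reward-seeking choices.

The gate is a Gaussian analogue of secret sharing [15], obtained from the flat limit of kernel interpolation [16]. The interactive proof adapts Shen's protocol [17]. The idea of making such a proof robust to altered challenges comes from [10] and [18]. We prove the version that we need.

## II. Modeling the Sensing Task

### A. Notations and Preliminaries

We use the model of [1]. Let $\mathcal S$ be a set of $n$ locations. Each $s\in\mathcal S$ has a nonempty set $\mathcal A(s)\subseteq\mathcal S^\kappa$ of macro-actions. In each of $H$ stages, the agent selects a macro-action available at its location, visits its $\kappa$ locations, and ends at the last one. A visit to $s$ returns $y_s$ plus independent $\mathcal N(0,\sigma_n^2)$ noise, where $\sigma_n>0$. The budget is $T\triangleq\kappa H$. An instance lists the macro-actions explicitly and gives $H$ in unary. Logarithms are natural unless a base is shown.

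### B. Gaussian Process Priors

The field $(y_s)$ is a GP with variances at most $\sigma_y^2$. We assume that its mean, its covariances and $\sigma_n$ can be computed to $p$ bits in time polynomial in $p$ and the instance size. After stage $i$, let $\mu_i(s)$ be the posterior mean of $y_s$. Let $v_i(s)$ be its *explained variance*, that is, prior variance minus posterior variance. The latter depends only on the locations visited.

**Definition 1.** A stationary kernel $k$ on $\mathbb Z^2$ with $k(0)=\sigma_y^2$ is *regular* if $\sum_s k(s)^2<\infty$ and there is $a>0$ such that every covariance matrix on distinct points has all eigenvalues at least $a$.

The squared exponential kernel $k(s)=\sigma_y^2\exp(-\|s\|^2/(2\ell^2))$ and the Matérn kernels are regular. They decay at least exponentially. Their spectral densities on $\mathbb R^2$ are positive and continuous, so the periodized densities are bounded below.

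**Definition 2.** In a *grid instance*, $\mathcal S$ is a rectangle in $\mathbb Z^2$, the prior mean is zero, and $|\mathcal A(s)|\le2$ for all $s$. Every step stays in place or moves to one of the four adjacent locations. The kernel and noise variance are fixed and are not part of the input.

## III. The Limit of Efficient Macro-GPO

### A. Problem Formulation

Let $V^\pi$ be the expected sum of the $T$ outputs under a policy $\pi$, and let $V^*\triangleq\sup_\pi V^\pi$. The *loss* of $\pi$ is $V^*-V^\pi$. Put
$$\theta\triangleq\sigma_yT\sqrt{2\log n}.$$

Conditioning on a most likely output leaves the posterior mean unchanged. So the *most-likely-observation planner* finds a feasible continuation with the largest sum of current posterior means and executes its first macro-action. This is a longest-path computation over pairs of a stage and a location. We first record two elementary upper bounds (Appendix A).

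**Proposition 1.** *For every instance:*

*(a) The most-likely-observation planner has loss at most $\theta$.*

*(b) $V^*$ can be computed to within $2^{-p}$ in space polynomial in $p$ and the instance size.*

For constants $\alpha>\alpha'$, let $\mathrm{Gap}(\alpha,\alpha')$ be the following promise problem: given a grid instance, decide whether $V^*\ge\alpha\theta$ or $V^*\le\alpha'\theta$. Every grid instance has $0\le V^*\le\theta$.

### B. A Sharp Approximation Threshold

Our main result says that even the two ends of this range are hard to tell apart (Appendix E).

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there is $\ell_0(\epsilon)$ such that the following holds. For the squared exponential kernel with any fixed $\ell\ge\ell_0(\epsilon)$ and any fixed $\sigma_y,\sigma_n>0$, the problem $\mathrm{Gap}(1-\epsilon,\epsilon)$ is PSPACE-complete.*

*Remark 1.* An agent that knew the field and spent its whole budget at the global maximum would earn at most $\theta$ in expectation. So in the first case the Bayes-optimal policy is almost as good as that agent. In the second, every policy earns a negligible fraction of $\theta$.

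The next result needs no smoothness and no condition on the length-scale (Appendix F).

**Theorem 2.** *There is a universal constant $c>0$ such that, for every regular kernel and every fixed $\sigma_n>0$:*

*(a) $\mathrm{Gap}(1-\epsilon,\epsilon)$ is NP-hard for every $\epsilon\in(0,1/2)$.*

*(b) $\mathrm{Gap}(1-\epsilon,1-c)$ is PSPACE-complete for every $\epsilon\in(0,c)$.*

These theorems also limit planners that never compute a value. An *efficient planner* is a randomized algorithm that reads the instance and the past outputs, rounded to polynomially many bits, and selects each macro-action in polynomial time. The following is proved in Appendix G.

**Corollary 1.** *Fix $\epsilon\in(0,1)$, and consider achieving loss at most $(1-\epsilon)\theta$ on all grid instances.*

*(a) For any regular kernel, an efficient planner that does so implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) For the squared exponential kernel with $\ell\ge\ell_0(\epsilon/3)$:*

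- *an efficient planner that does so implies $\mathrm{PSPACE}=\mathrm{BPP}$;*
- *an efficient planner that does so with an NP oracle implies $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$;*
- *the existence, for each instance, of a polynomial-size circuit implementing such a policy implies $\mathrm{PSPACE}=\mathrm{MA}$.*

*The conclusions of (b) hold for every regular kernel if the loss is at most $c\theta/2$.*

*Remark 2.* Proposition 1(a) and Corollary 1 place the threshold exactly at $\theta$. Part (b) goes beyond what NP-hardness would give. It covers planners that call an exact integer programming solver. It also covers neural policies of polynomial size and precision, however long they are trained on the given instance.

*Remark 3.* The acquisition function of [1] may add $\beta$ times the information gain. For fixed $\beta$, this changes each value by $\mathcal O(T)=o(\theta)$. The hardness statements are therefore unaffected.

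### C. Design of the Hard Instances

The first ingredient is the gate (Appendix B).

**Lemma 1.** *For every integer $Q\ge1$ and every $\eta>0$, there are an integer $m$ and a number $\ell_1$ with the following property. Let $Y$ be a unit-variance squared exponential process on $\mathbb Z$ with length-scale $\ell\ge\ell_1$. Then there is an integer $J\ge Qm$ such that*
$$\operatorname{Var}(Y_J\mid Y_0,\dots,Y_{Qm-1})\le\eta^2,\qquad \operatorname{Var}(Y_J\mid Y_I)\ge1-\eta^2$$
*for every $I\subseteq\{0,\dots,Qm-1\}$ with $|I|\le(Q-1)m$.*

The second is a proof system in which the prover selects the challenges itself (Appendix C). It can defend a false statement only by taking almost all of its challenges from short lists fixed beforehand.

**Lemma 2.** *For every $\eta\in(0,1)$ there is $\delta(\eta)>0$ with the following property. Let $\psi$ be a quantified Boolean formula of length $\nu\ge3$, let $N\ge\nu^2/\eta$, and let $\mathbb F$ be a field whose size $M\ge2N$ is a power of two. In time polynomial in $\nu,N,M$, one can construct a binary encoding $\mathrm{Enc}$ of $\mathbb F$ and a CNF formula*
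$$\Phi(u_1,e_1,\dots,u_N,e_N,\chi)$$
*on blocks of Boolean variables. The size of $\Phi$ is polynomial in $\nu,N,\log M$. With $e_t=\mathrm{Enc}(r_t)$ and $r_t\in\mathbb F$, the following hold.*

*(a) If $\psi$ is true, there are maps $u_t(r_1,\dots,r_{t-1})$ and $\chi(r_1,\dots,r_N)$ that satisfy $\Phi$ for all $r_1,\dots,r_N$.*

*(b) If $\psi$ is false, every block $u$ has a set $\mathrm{List}(u)\subseteq\mathbb F$ of size at most $2N\nu^2$ with this property: whenever $r_t\notin\mathrm{List}(u_t)$ for more than $2\eta N$ indices $t$, every $\chi$ violates at least a $\delta(\eta)$ fraction of the clauses.*

The agent plays a constant number of these proofs in succession. In each round it writes $u_t$, chooses one of $M$ target sites, and stays there for a long time. The index of the site is the challenge $r_t$. The values of the $M$ sites are revealed after $u_t$ is written, and only if certain clauses from the earlier proofs are satisfied. There are two cases.

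**I.** If $\psi$ is true, the agent can always take the best site and still satisfy every clause. It earns about $\sigma_y\sqrt{2\log M}$ per step.

**II.** If $\psi$ is false, choices from the lists earn little. A proof in which the agent often leaves the lists has many violated clauses, and this closes almost all later gates. So the agent profits from at most one proof.

The whole construction fits into slightly more than $M$ locations on a logarithmic scale, which gives the sharp constant.

## IV. Discussion and Conclusion

In the worst case, a long lookahead cannot be combined efficiently with any guarantee better than that of the most likely observations. This is so even for a fixed stationary field in the plane. The deterministic covariance updates of a GP do not remove the PSPACE-hardness of general partially observable planning.

The results are asymptotic, both $\kappa$ and $H$ grow, and the macro-actions are designed by the reduction. They are compatible with the good empirical performance reported in [1], and they do not concern BO without motion constraints. They show that a better efficient guarantee must use some structure of the macro-actions, since smoothness and low dimension do not suffice. We leave open whether the full gap of Theorem 1 is PSPACE-hard for a fixed Matérn kernel.

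## Appendix A. Proof of Proposition 1

**(a)** Let $W_i$ be the largest sum of the means $\mu_i$ along a feasible continuation after stage $i$. On any trajectory, the sum of the field values is at most $W_0+T\max_s(y_s-\mu_0(s))$. The Gaussian maximal inequality gives $V^*\le W_0+\theta$.

The remainder of the planner's chosen continuation is still feasible one stage later, and posterior means are martingales. Hence the conditional expectation of the next stage's reward plus $W_{i+1}$ is at least $W_i$. Summing over stages shows that the planner earns at least $W_0$.

**(b)** For a sequence $\mathbf a$ of $i$ macro-actions and a posterior mean vector $\mu$, the Bellman equations read
$$V_i(\mathbf a,\mu)=\max_a\Big\{\sum_{s\in a}\mu(s)+\mathbb E\,V_{i+1}(\mathbf aa,\ \mu+\Gamma_{\mathbf aa}\xi)\Big\},\qquad V_H=0.$$
Here $\xi\sim\mathcal N(0,I_\kappa)$, and the matrix $\Gamma_{\mathbf aa}$ depends only on the locations. It can be computed to polynomially many bits in polynomial time, since the matrices to be inverted or factored have eigenvalues at least $\sigma_n^2$.

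By induction, $V_i$ is $\kappa(H-i)$-Lipschitz in $\mu$ for the supremum norm. Round $\Gamma$ to $\Gamma'$. Using Gaussian quantiles, couple $\xi$ to a vector $\xi'$ with exponentially many equally likely rational values, so that
$$\mathbb E\|\Gamma\xi-\Gamma'\xi'\|_\infty\le2^{-p-1}/(HT).$$
These replacements change $V_0$ by at most $2^{-p-1}$. Round the prior mean at the same cost. Depth-first evaluation of the resulting recursion takes polynomial space. ∎

## Appendix B. Proof of Lemma 1

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussians, and put $F(t)=\sum_j\xi_jt^j/\sqrt{j!}$. Since $\mathbb E[F(t)F(t')]=e^{tt'}$, we may take
$$Y_x=e^{-x^2/(2\ell^2)}F(x/\ell).$$
Set $m=\lceil8Q/\eta^2\rceil$, $\lambda=Qm-m/2$ and $J=\lceil\ell\sqrt\lambda\rceil$.

Fix $I\subseteq\{0,\dots,Qm-1\}$ with $|I|=p$. The span of $Y_I$ is also spanned by the successive divided differences of $F$ at the points $x/\ell$, $x\in I$, of orders $0,\dots,p-1$. The map $F$ is smooth with values in $L^2$. So, as $\ell\to\infty$, the divided difference of order $j$ converges to $F^{(j)}(0)/j!=\xi_j/\sqrt{j!}$. These limits are linearly independent. Hence the orthogonal projection onto the span of $Y_I$ converges to the projection onto the span of $\xi_0,\dots,\xi_{p-1}$.

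Also $Y_J\to e^{-\lambda/2}F(\sqrt\lambda)$ in $L^2$. Therefore
$$\operatorname{Var}(Y_J\mid Y_I)\longrightarrow e^{-\lambda}\sum_{j\ge p}\frac{\lambda^j}{j!}=P(X\ge p),\qquad X\sim\mathrm{Poisson}(\lambda).$$
Chebyshev's inequality gives $P(|X-\lambda|\ge m/2)\le4Q/m\le\eta^2/2$. The limit is thus at most $\eta^2/2$ for $p=Qm$, and at least $1-\eta^2/2$ for $p\le(Q-1)m$. There are finitely many sets $I$, so the lemma holds for all large $\ell$. ∎

## Appendix C. Proof of Lemma 2

We use two published results.

**Arithmetization [17].** Take $\psi$ in prenex form with a 3-CNF matrix. Over any field there are multivariate polynomials $P_0,\dots,P_D$, with $D\le\nu^2$ and total degrees at most $\nu^2$, such that:

- $P_0$ is the constant $1$ if $\psi$ is true, and $0$ otherwise;
- $P_D$ can be evaluated in polynomial time;
- for $i<D$,
$$P_i(x)=\Psi_i\big(x,P_{i+1}(x^{i,0}),P_{i+1}(x^{i,1})\big),\tag{1}$$
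where $x^{i,b}$ is $x$ with a designated coordinate set to $b$, and $\Psi_i$ can be evaluated in polynomial time.

**Proofs of proximity [19], [20].** For every $\tau>0$ there are $\delta>0$ and a polynomial-time map from Boolean circuits $\mathcal C(x)$ to CNF formulas $\Phi(x,\chi)$ with two properties. If $\mathcal C$ accepts $x$, some $\chi$ satisfies $\Phi$. If $x$ differs from every accepted string in more than a $\tau$ fraction of positions, every $\chi$ violates at least a $\delta$ fraction of the clauses.

**The protocol.** A *claim at level $i$* is a pair $(x,v)$, and it is true if $P_i(x)=v$. Initially, level $0$ holds the claim $(0,1)$ and the other levels are empty. Claims are never deleted. Fix $2N$ distinct field elements. Each of $N$ rounds proceeds as follows.

1. Consider each level $i<D$ that holds $k\ge1$ claims at the start of the round. Here $k\le N$, because a level gains at most one claim per round. Let $\gamma_i$ be the curve of degree less than $2k$ that takes the first $2k$ fixed elements to the points $x^{i,0},x^{i,1}$ of these claims.
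2. For each such level, the prover sends a univariate polynomial $g_i$ of degree at most $2N\nu^2$. Every claim at the level is checked against (1), with the appropriate values of $g_i$ in place of those of $P_{i+1}$.
3. A challenge $r_t\in\mathbb F$ is chosen. For each such level, $(\gamma_i(r_t),g_i(r_t))$ is added to level $i+1$.

A transcript is *valid* if all checks pass and all claims at level $D$ are true. Validity is decidable in time polynomial in $\nu,N,\log M$. If $\psi$ is true, sending $g_i=P_{i+1}\circ\gamma_i$ yields a valid transcript for every sequence of challenges.

Suppose that $\psi$ is false. The *$t$-th prefix* is the transcript up to and including the prover's message in round $t$. Given a prefix, let $i$ be the largest level that holds a false claim. It exists because the initial claim is false. If $i<D$ and $g_i\ne P_{i+1}\circ\gamma_i$, define the *bad set* of the prefix as the set where these two polynomials agree. Otherwise, let the bad set be empty. Its size is at most $2N\nu^2$.

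In a valid transcript, $i<D$ in every round. Also $g_i\ne P_{i+1}\circ\gamma_i$, since a false claim passes its check. A challenge outside the bad set therefore creates a false claim at level $i+1$. The largest level with a false claim never decreases. Thus *a valid transcript has at most $D$ challenges outside their bad sets*.

*Main proof.* Represent prefixes and field elements injectively by binary strings of a common length. Let $\mathrm{Enc}$ be an explicit linear code of polynomial length and relative distance at least $1/4$, such as a Reed–Solomon code concatenated with a Hadamard code. Let $\mathcal C$ accept $(u_1,e_1,\dots,u_N,e_N)$ exactly when these blocks encode the prefixes and challenges of one valid transcript. Take $\Phi$ from the proof of proximity with $\tau=\eta/16$. Part (a) follows from the honest strategy.

For (b), let $\mathrm{List}(u)$ be the bad set of the prefix whose codeword is at relative distance less than $1/8$ from $u$. There is at most one such prefix. If there is none, let the list be empty.

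Suppose that the $2N$ blocks are within relative distance $\eta/16$ of an accepted string. At most $\eta N$ blocks are then at distance $1/8$ or more from their counterparts. So, for all but $\eta N$ indices $t$, the set $\mathrm{List}(u_t)$ and the element $r_t$ are the bad set and challenge of a single valid transcript. Hence $r_t\notin\mathrm{List}(u_t)$ for at most $\eta N+D\le2\eta N$ indices. The contrapositive and the proximity property give (b). ∎

## Appendix D. From Plan Graphs to Grid Instances

Rescale so that $\sigma_y=1$. Fix a regular kernel and $\eta\in(0,1/10)$. Let $\nu$ be the size of the input to the reduction, which we may assume large by padding. Let $M$ be the least power of two that is at least $\nu^C$, for a constant $C$ chosen below. All $o(1)$ terms are as $\nu\to\infty$, uniformly over policies. Write $G=\sqrt{2\log n}$, so that $\theta=TG$.

A *plan graph* is a layered directed graph with one source and $\Lambda$ layers of edges. Parallel edges are allowed, and every vertex before the last layer has an outgoing edge. Each edge carries a set of *columns*, which are nonnegative integers, to be *probed*. Some layers are *paying*. A paying layer $t$ has a positive integer weight $w_t$, and each of its edges also names a *target* column. The *site* of column $x$ is $(x,\nu)$. The *payoff* of a path is the weighted average of $y$ over its target sites.

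Our plan graphs will satisfy the following condition, with $C_0$ independent of $C$.

> **Size condition.** The number of layers and the total weight are at most $\nu^{C_0}$. The number of edges and the largest column are at most $\nu^{C_0}M$. There are at least $M$ distinct targets.

We turn a plan graph into a grid instance in four steps.

1. Let $h=1+\lceil\log_2(\text{number of edges})\rceil$. Replace the outgoing edges of each vertex by a tree of depth $h$ and out-degree at most two. It has one final edge for each original edge, and that edge inherits the probes.
2. After each such final edge in a paying layer $t$, insert a chain of $\nu\Lambda hw_t$ *dwelling edges*. All complete paths now have the same length, which we take as $H$.
3. Give the vertices distinct consecutive *hubs* $(0,0),(1,0),\dots$ in row $0$. Let $\mathcal S$ be the smallest rectangle containing all hubs and sites. The agent starts at the hub of the source.
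4. Turn each edge into a walk along row $0$ from the hub of its tail to the hub of its head. At each column to be probed, the walk moves vertically to the site, stays for $\nu$ steps, and returns. A dwelling edge makes one vertical trip to its target. Let $\kappa$ be $\nu$ times the length of the longest walk. Pad every walk to length $\kappa$ by waiting, at the target for a dwelling edge and at the final hub otherwise.

These walks are the macro-actions. Any location left without one gets the macro-action of waiting. The construction takes time polynomial in $\nu$.

For large $\nu$ we have $h\le\nu$. So $M\le n\le\nu^{C_1}M$, where $C_1$ depends only on $C_0$. Choose $C\ge\max(C_1/\eta,\,C_0/\eta^2)$. Then
$$\sqrt{2\log M}\ge(1-\eta)G,\qquad\sqrt{2\log\nu^{C_0}}\le\eta G.\tag{2}$$

**Lemma 3.** *Every policy satisfies $V^\pi=T(\mathbb E[\mathrm{payoff}]+o(1))$.*

*Proof.* Mark exactly $\kappa(1-1/\nu)$ steps at the target of each dwelling edge. The average of $y$ over the marked steps equals the payoff. At most $2T/\nu$ steps are unmarked. So the total field value differs from $T$ times the payoff by at most $(4T/\nu)\max_s|y_s|$. This has expectation $o(T)$, because $n$ is polynomial in $\nu$. ∎

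Call a site $s$ *hidden* after stage $i$ if $v_i(s)\le2\eta^2$.

**Lemma 4.** *Suppose that each paying layer $t$ has a possibly empty list of at most $\nu^{C_0}$ sites. Suppose that the list is determined by the path up to a fixed earlier stage, at which all its sites are hidden. Call the choice in layer $t$ idle if its target is in the list, or is hidden just before the dwelling begins. If, on every path, the choices that are not idle carry at most a fraction $\rho$ of the weight, then $V^*\le(\rho+3\eta)\theta$ for large $\nu$.*

*Proof.* Given the history and the next macro-action, $\mu_{i+1}(s)-\mu_i(s)$ is centered Gaussian with variance $v_{i+1}(s)-v_i(s)$. Hence $\exp(\lambda\mu_i(s)-\lambda^2v_i(s)/2)$ is a martingale for every real $\lambda$. Ville's inequality gives
$$P\big(\exists i:\ |\mu_i(s)|\ge x,\ v_i(s)\le v\big)\le2e^{-x^2/(2v)}.$$
By a union bound and integration, the maximum of $k$ variables with this tail has expectation at most
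$$\sqrt v\,\big(\sqrt{2\log 2k}+2\big).\tag{3}$$
The same bound holds conditionally for increments after a fixed stage.

Define three quantities:

- $X$ is the largest $|\mu_i(s)|$ over pairs $(i,s)$ with $s$ hidden after stage $i$.
- $Z$ is the largest $|\mu_i(s)|$ over all pairs.
- $X_t$ is the largest absolute change in the posterior mean of a site in the $t$-th list, measured from the stage at which that list is fixed. It is zero for an empty list.

By (2) and (3),
$$\mathbb EX\le(\sqrt2\,\eta+o(1))G,\qquad\mathbb EX_t\le(\eta+o(1))G,\qquad\mathbb EZ\le(1+o(1))G.$$

The expected value of the target chosen in layer $t$ equals the expectation of its posterior mean just before the dwelling. That mean is at most
$$X+X_t+Z\cdot\mathbf 1\{\text{the choice is not idle}\}.$$
Taking the weighted average over $t$ gives $\mathbb E[\mathrm{payoff}]\le(\rho+(1+\sqrt2)\eta+o(1))G$. Now apply Lemma 3. ∎

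For the next lemma, attach an independent noise variable to each pair of a location and a visit number. This does not change the law of any policy's history.

**Lemma 5.** *Suppose that each paying layer has a fixed set of $M$ target sites at mutual distances at least $\nu$. Suppose that each such site $s$ has an estimate $\hat y_s$ that is a fixed linear combination of field and noise variables, with $\mathbb E(\hat y_s-y_s)^2\le2\eta^2$. If some policy always selects the target with the largest estimate, then $V^*\ge(1-4\eta)\theta$ for large $\nu$.*

*Proof.* The selected value is at least $\max_sy_s-2\max_s|\hat y_s-y_s|$, with both maxima over the $M$ targets. Their mutual correlations are $o(1)$. The Sudakov–Fernique comparison with independent Gaussians gives $\mathbb E\max_sy_s\ge(1-o(1))\sqrt{2\log M}$. The errors are centered Gaussians. So the expected selected value is at least $(1-2\sqrt2\,\eta-o(1))\sqrt{2\log M}$. Now apply (2) and Lemma 3. ∎

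## Appendix E. Proof of Theorem 1

Membership in PSPACE follows from Proposition 1(b). For hardness, let $\psi$ be a quantified Boolean formula of length $\nu$. Fix the following constants:

- $\eta=\epsilon/6$ and $K=\lceil1/\eta\rceil$;
- $\delta=\delta(\eta)$ from Lemma 2, and an integer $q$ with $(1-\delta)^q\le\eta$;
- $Q=q(K-1)+1$;
- $m$, $\ell_0(\epsilon)=\ell_1$ and $J$ from Lemma 1.

**Phases.** There are $K$ phases, each a copy of Lemma 2 with its own variables. Phase $j$ has $N_j$ rounds and a formula $\Phi_j$ with $|\Phi_j|$ clauses, where
$$N_1=\lceil\nu^2/\eta\rceil,\qquad N_{j+1}=N_j|\Phi_j|^q.$$
Each round of phase $j$ receives a *test*, which consists of an ordered $q$-tuple of clauses from each of $\Phi_1,\dots,\Phi_{j-1}$. Repeated clauses are allowed. Every possible test is used exactly $N_1$ times. Tests in phase $1$ are empty.

**Gadgets.** Every round has $M$ gadgets, indexed by $\mathbb F$. A gadget is a translate of the columns $0,\dots,Qm-1$ and $J$. The first $Qm$ are *sensors*, divided into $Q$ groups of size $m$. The last is the target. Assign one group to each clause of the round's test. The remaining groups, of which there is at least one, are *release groups*. Place the gadgets consecutively, with gaps of $\nu$ columns.

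**The plan graph.** There is one vertex between consecutive layers. Round $t$ of phase $j$ consists of:

1. one layer with two edges for each bit of $u_t$;
2. a layer with one edge, which probes the release groups of the round's $M$ gadgets;
3. a paying layer of weight $N_K/N_j$ with $M$ edges, where edge $r$ targets gadget $r$ and sets $e_t=\mathrm{Enc}(r)$.

After the last round of a phase, further layers assign the bits of $\chi$. Whenever an edge makes a literal true, it probes every sensor group assigned to a clause containing that literal. So, when a round begins, each of its clause groups has been probed exactly if that clause is satisfied. Every phase carries a fraction $1/K$ of the weight.

For large $\nu$, we have $\log M\le\nu$ whatever the constant $C$ is. Since $K$ and $q$ are constants, all $N_j$ and all formula sizes are bounded by a power of $\nu$ that is independent of $C$. The size condition therefore holds, and we may take $2N_K\nu^2\le\nu^{C_0}$. In particular, $M\ge2N_K$, as Lemma 2 requires.

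The agent also takes measurements while it travels. The next lemma shows that these do not open a gate.

**Lemma 6.** *For large $\nu$, the target of a gadget is hidden as long as one of its groups is unprobed and no dwelling at that target has begun.*

*Proof.* Fix the visited locations $(x_i,h_i)$, of which there are at most $T$. Put $Y_x=y_{(x,\nu)}$ and $\omega(d)=e^{-d^2/(2\ell^2)}$. The kernel factors over the two coordinates, so
$$y_{(x,h)}=\omega(\nu-h)\,Y_x+R_{(x,h)},$$
where the field $R$ is independent of $Y$.

Let $Z$ be a linear combination of the noisy outputs at these fixed locations, with coefficients $\alpha_i$ and variance $1$. Its noise part gives $\|\alpha\|_2\le1/\sigma_n$, so $\|\alpha\|_1\le\sqrt T/\sigma_n$. Its $Y$ part is $\sum_i\alpha_i\omega(\nu-h_i)Y_{x_i}$, which has variance at most $1$.

Split the $Y$ part as $U+U'+U''$. Here $U$ contains the terms in probed sensor columns of this gadget, $U'$ those in columns of other gadgets, and $U''$ the rest. Every term of $U''$ comes from row $0$. Let $Y_*$ be the target value. Then
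$$\|U''\|_{L^2}\le\omega(\nu)\|\alpha\|_1,\qquad|\operatorname{Cov}(U,U')|\le\omega(\nu)\|\alpha\|_1^2,\qquad|\operatorname{Cov}(U',Y_*)|\le\omega(\nu)\|\alpha\|_1.$$
All three bounds are $o(1)$, because $\ell$ is fixed and $T$ is polynomial in $\nu$. Hence $\|U\|_{L^2}\le1+o(1)$.

The variable $U$ involves at most $(Q-1)m$ sensors, so Lemma 1 gives $|\operatorname{Cov}(U,Y_*)|\le\eta\|U\|_{L^2}$. Thus $|\operatorname{Cov}(Z,Y_*)|\le\eta+o(1)$. The explained variance is the supremum of $\operatorname{Cov}(Z,Y_*)^2$ over such $Z$, so it is at most $2\eta^2$ for large $\nu$. ∎

*Main proof.*

**I. Suppose that $\psi$ is true.** The agent follows Lemma 2(a) in every phase. Whatever targets it selects, all clauses are satisfied. So every sensor of a round has been probed before that round's choice.

For each target, apply the best linear predictor of Lemma 1 to the averages of the first $\nu$ outputs at its sensor sites. The coefficients are constants, so the error variance is at most $\eta^2+\mathcal O(1/\nu)\le2\eta^2$. The agent selects the largest estimate. Lemma 5 gives $V^*\ge(1-4\eta)\theta\ge(1-\epsilon)\theta$.

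**II. Suppose that $\psi$ is false.** For each round, take as its list the targets indexed by $\mathrm{List}(u_t)$. This list is fixed before the release layer, when all its sites are hidden by Lemma 6. If the round's test contains a violated clause, Lemma 6 also shows that the selected target is hidden just before the dwelling. So a choice is idle unless its test is satisfied and $r_t\notin\mathrm{List}(u_t)$.

Fix a path. Let $j$ be the first phase in which more than $2\eta N_j$ choices lie outside their lists. If there is no such phase, the choices that are not idle carry at most a fraction $2\eta$ of the weight. Otherwise:

- In each earlier phase, at most a fraction $2\eta$ of the choices are not idle.
- Phase $j$ carries a fraction $1/K\le\eta$ of the weight.
- At least a fraction $\delta$ of the clauses of $\Phi_j$ are violated, by Lemma 2(b). So in each later phase, at most a fraction $(1-\delta)^q\le\eta$ of the tests are satisfied.

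Lemma 4 therefore applies with $\rho=3\eta$, and $V^*\le6\eta\theta=\epsilon\theta$. ∎

## Appendix F. Proof of Theorem 2

In both parts we probe the targets directly and place their columns $\nu$ apart. Consider a target that has been neither probed nor dwelt at. Every visited location is at distance at least $\nu$ from it. By regularity, a unit-variance linear combination of the field at distinct such locations has a coefficient vector of squared norm at most $1/a$. By the Cauchy–Schwarz inequality, the target's explained variance is at most
$$a^{-1}\sum_{\|s\|\ge\nu}k(s)^2=o(1),$$
even without noise. So the target is hidden. For a probed target, the average of its first $\nu$ outputs has error variance $\sigma_n^2/\nu$, which suffices for Lemma 5.

**(a)** Put $\eta=\epsilon/6$. We use the hardness of Label Cover [21], [22]. An instance is a bipartite graph with a map $p_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e$ if $p_e$ takes the label of its left endpoint to the label of its right endpoint. For a constant alphabet $\Sigma$ depending on $\eta$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most an $\eta$ fraction.

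Create a set $S_{e,b}$ of $M$ targets for each edge $e$ and each $b\in\Sigma$. The plan graph first assigns a label $b$ to each right vertex, probing $S_{e,b}$ for all incident edges $e$. It then treats the left vertices in turn. It assigns a label $b'$ and remembers it in the current vertex of the plan graph. For each incident edge $e$, it has a paying layer of weight $1$ with targets $S_{e,p_e(b')}$. The size condition holds.

If a labeling satisfies all edges, the agent follows it, and Lemma 5 gives $V^*\ge(1-4\eta)\theta$. In the other case, the choice for each unsatisfied edge has a hidden target. Lemma 4, with empty lists and $\rho=\eta$, gives $V^*\le4\eta\theta$.

**(b)** Let $\delta=\delta(1/4)$ from Lemma 2. Put $c=\frac12\min(1/4,\delta/2)$ and $\eta=\epsilon/4$. Apply Lemma 2 with parameter $1/4$ and $N=4\nu^2$. Give each round, and each clause of $\Phi$, its own $M$ targets.

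In round $t$, the plan graph assigns $u_t$ and then probes the round's targets. A paying layer of weight $|\Phi|$ follows, which selects target $r_t$ and sets $e_t=\mathrm{Enc}(r_t)$. After the $N$ rounds, the graph assigns $\chi$. Finally, it has one paying layer of weight $N$ for each clause, over that clause's targets. An edge that makes a literal true probes the targets of every clause containing it. The rounds and the clauses each carry half of the weight. The size condition holds, with $2N\nu^2\le\nu^{C_0}$.

If $\psi$ is true, Lemmas 2(a) and 5 give $V^*\ge(1-\epsilon)\theta$.

If $\psi$ is false, use the lists $\mathrm{List}(u_t)$ for the rounds and empty lists for the clauses. By Lemma 2(b), on every path either at least half of the round choices lie in their lists, or at least a $\delta$ fraction of the clauses have unprobed targets. Lemma 4 applies with $\rho=1-2c$ and gives
$$V^*\le(1-2c+3\eta)\theta\le(1-c)\theta.$$
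Membership in PSPACE again follows from Proposition 1(b). ∎

## Appendix G. Proof of Corollary 1

A given policy can be simulated by sampling the field and the noise to polynomially many bits. The noise has bounded density, so the simulated and exact rounded outputs can be coupled to agree except with exponentially small probability. The total field value has second moment at most $T^2\,\mathbb E\max_sy_s^2=\mathcal O(\theta^2)$. A constant number of runs therefore estimates $V^\pi/\theta$ to any fixed accuracy with probability at least $2/3$.

Apply this to $\mathrm{Gap}(1-\epsilon/3,\epsilon/3)$. In the first case of the promise, a policy with loss at most $(1-\epsilon)\theta$ has value at least $2\epsilon\theta/3$. In the second, every policy has value at most $\epsilon\theta/3$.

Simulating an efficient planner thus decides the problem in BPP, or in $\mathrm{BPP}^{\mathrm{NP}}$ if the planner uses an NP oracle. If suitable circuits merely exist, Merlin sends one and Arthur simulates it. Any circuit defines a policy once its output bit is read as a choice among the at most two available macro-actions, so this protocol is sound and the problem lies in MA. Theorems 1 and 2(a) now give (a) and (b).

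For the last statement, apply the same argument to $\mathrm{Gap}(1-c/4,\,1-c)$ and use Theorem 2(b). ∎
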